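# Which Cumulative Sums Should Be Stored? Optimal Speed–Accuracy Trade-offs for Decoding Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the chain of a hidden Markov model changes state with a small probability $p$, a table of cumulative sums lets a decoder skip most of the data. Quick Adaptive Ternary Segmentation (QATS) does so at logarithmic cost per segment. It stores one sum per state but, being based on likelihood comparisons, uses only their differences. We ask whether the statistically redundant remainder of such a table can matter for speed.

It can matter exponentially. For any irreducible transition graph and any regular stored statistic, we determine up to constants the smallest excess over the Bayes misclassification rate attainable with $q$ table look-ups per segment, for budgets from logarithmic to nearly linear. The answer depends on the closed walks of the graph and on the convex geometry of the state means. For three or more Gaussian levels with all transitions allowed, likelihood ratios alone require order $p^{-1/5}$ look-ups per segment to come within a constant factor of the Bayes risk. With the sum of squares added, $O(\log(1/p))$ operations per segment attain it up to a factor $1+o(1)$. For binary observations no statistic removes the barrier. Cumulating twice removes it in every model.

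## 1 Introduction

In a hidden Markov model (HMM), a Markov chain $X$ on $\mathcal X=\{1,\dots,m\}$ is seen only through observations $Y_k$. Given $X$, these are independent with densities $f_{X_k}$ relative to a measure $\mu$. Decoding means estimating $X_1,\dots,X_n$ from $Y_1,\dots,Y_n$ (Rabiner, 1989). In ion channel recordings or copy number profiles the state changes rarely, so the answer is much shorter than the data. Mösching, Li and Munk (2023) exploit this. They store the $m$ cumulative sums $\sum_{t\le k}\log f_i(Y_t)$, and their algorithm QATS reads $O(\log n)$ entries of this table for each interval it returns.

QATS compares likelihoods of paths, so it sees only differences between these sums. Their common part cancels from every comparison and from every posterior probability. For Gaussian levels with equal variance, the differences amount to $\sum Y_t$ and the common part to $\sum Y_t^2$. This suggests our question:

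> Can a sum that is irrelevant for inference be needed for speed? More generally, how does the accuracy attainable at a given cost depend on which sums are stored?

We take the model parameters as known and, as for QATS, do not charge for the single pass that builds the table. The probability of a change of state is $p$, and $s:=np\ge1$ is the expected number of segments up to a factor of two. We write $a{:}b$ for $\{a,\dots,b\}$. Constants $c,C>0$ may change from line to line and never depend on $n$, $p$ or the budget. The symbol $\asymp$ denotes equality up to such constants. All statements hold for sufficiently small $p$.

### 1.1 Decoding from all observations

The algorithm of Viterbi (1967) finds the most likely path. The pointwise maximum a posteriori (PMAP) estimator $x^*$ instead minimizes the misclassification rate
$$R(\hat x):=\frac1n\sum_{k=1}^n\Pr(\hat x_k\ne X_k),$$
and is computed by the forward–backward recursions. Both take time linear in $n$. We call $R^*:=R(x^*)$ the Bayes risk.

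Shue, Anderson and De Bruyne (2000) showed that this smoothing error is $O(p)$ for rare transitions. Kaddouri and Ndaoud (2026) determined its order across signal regimes for two Gaussian states. Neither work restricts how much of the data may be read.

### 1.2 Sublinear segmentation methods

The statistical analysis of QATS concerns two states and noiseless observations, and its authors leave risk bounds open. Chatterjee and Russell (2011) report large empirical savings for a coarse-to-fine Viterbi algorithm.

Statistical guarantees at sublinear cost exist in change point analysis, through subsampling (Lu, Banerjee and Michailidis, 2017) and optimistic search (Kovács et al., 2020). Both assume a minimal segment length. Optimistic search, for example, costs about $n\log n$ divided by that length. The shortest segment of a Markov path has length of order $\max(1,n/s^2)$. The guarantee therefore costs order $s^2\log n$, and it ceases to apply once $s$ reaches $\sqrt n$.

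Montanari (2015) showed that reducing data to sufficient statistics can make parameter estimation intractable. Our separation is similar in spirit, but it concerns sublinear time and needs no hardness assumption.

### 1.3 Our contribution

Let the table hold the cumulative sums of a statistic $T(Y_k)\in\mathbb R^d$ with state means $\theta_1,\dots,\theta_m$. We determine the smallest excess risk $\mathcal E(q)$ of a decoder that reads $qs$ entries on average (Corollary 3.5). If some transition is possible in both directions, the result is
$$\mathcal E(q)\ \asymp\ \frac pq+\frac{\sqrt p}{q^{\,g_1-1/2}}.$$
Here $g_1$ is the length of the shortest closed walk in the transition graph that visits at least three states and whose means all lie on one line. If there is no such walk, the second term is absent.

Since $R^*\asymp p$, this has three consequences.

1) *Without collinear walks, logarithmic cost suffices.* An explicit procedure attains $(1+o(1))R^*$ in expected time $O(s\log(n/s))$, with no condition on segment lengths. To our knowledge, no such guarantee was known even for $m=2$.

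2) *With a collinear walk, polynomial cost is necessary.* The threshold is $p^{-1/(2g_1-1)}$ look-ups per segment. This applies to QATS in its own simulation model once $m\ge3$. Yet the table that QATS stores in that model falls under 1).

3) *Cumulating twice always works.* The cumulative sums of one scalar statistic, together with their own cumulative sums, give the guarantee of 1) in every model.

Several ingredients are familiar. Dyadic refinement near boundaries is standard in active learning (Castro, Willett and Nowak, 2005). Cancellation of opposite changes is a known weakness of binary segmentation (Fryzlewicz, 2014). Time-weighted cumulative sums are used for polynomial fitting by Lemire (2007), and recovering jumps from moments is classical (Vetterli, Marziliano and Blu, 2002). Our lower bound uses Le Cam's two-point method. What is new is the identification of the cancellations that limit every decoder, with matching bounds.

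Section 2 describes the procedure and its cost. Section 3 states the risk bounds and Section 4 applies them. The longer proofs are in the appendices.

## 2 Description of the procedure

**Assumption 1.** The following objects are fixed:

- an irreducible rate matrix $A=(a_{ij})$ on $m\ge2$ states with invariant law $\pi$, scaled so that $\sum_i\pi_i|a_{ii}|=1$;
- strictly positive densities $f_1,\dots,f_m$;
- a statistic $T$ with values in $\mathbb R^d$, such that $\int e^{\lambda\|T\|}f_i\,d\mu<\infty$ for some $\lambda>0$ and the means $\theta_i:=\int Tf_i\,d\mu$ are pairwise distinct.

The chain starts from $\pi$ and has transition matrix $I+pA$, and $n\ge1/p$.

The *transition graph* has an arc $i\to j$ whenever $a_{ij}>0$. Let $h\in2{:}m$ be the length of its shortest directed cycle, and let $\Delta:=\min_{i\ne j}\|\theta_i-\theta_j\|$. For an interval $B$, put
$$S(B):=\sum_{t\in B}T(Y_t),\qquad \Xi(B):=\sum_{t\in B}\bigl(T(Y_t)-\theta_{X_t}\bigr),\qquad S_k:=S(1{:}k).$$

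**Definition 2.1.** A *probe* at $k$ returns $(Y_k,S_k)$. A *decoder with budget $q$* makes adaptive, possibly randomized probes, at most $qs$ in expectation, and outputs a path $\hat x$. We let $\mathcal E(q)$ be the infimum of $R(\hat x)-R^*$ over such decoders.

### 2.1 Screening by neighbouring blocks

For constants $K,K'$ chosen below, set
$$L:=\lceil K'\log(1/p)\rceil,\qquad H:=(h+1)(2hL+1).$$
The cost is tuned by a length $W=2^{j_*}L$, with $j_*$ an integer and $L^2\le W\le c_0/p$ for a small constant $c_0$. For $j\in0{:}j_*$, put
$$w_j:=2^{-j}W,\qquad \rho_j:=K\sqrt{(j+1)w_j}.$$
The *blocks* of level $j$ are the intervals $(uw_j+1){:}(u+1)w_j$, $u\in\mathbb Z$. Such a block $B$ *fits* the state $b$ if $B\subset1{:}n$ and
$$\|S(B)-w_j\theta_b\|\le\rho_j.$$
It is *accepted with state $b$* if it and its $h$ neighbours on each side all fit $b$.

Bernstein's inequality, applied to each coordinate, gives for $|B|\le w$
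$$\Pr(\|\Xi(B)\|\ge t\mid X)\le C\exp\{-c\min(t^2/w,\,t)\}.\tag{1}$$
The same holds if the summands carry bounded deterministic weights. We choose $K\ge1$, and then $K'$, so large that
$$\rho_j\le\Delta w_j/3,\tag{2}$$
$$\Pr(\|\Xi(B)\|>\rho_j\mid X)\le C4^{-j}\quad\text{if }|B|=w_j,\tag{3}$$
$$\Pr(\|\Xi(B)\|>\Delta|B|/3\mid X)\le Cp^h\quad\text{if }|B|\ge L.\tag{4}$$
This is possible. Given (2), inequality (1) yields (3), also with weights in $[0,1]$, for a $K$ depending only on the model. Since $j+1\le\log_2(1/p)$ and $w_j\ge L$, both (2) and (4) hold for large $K'$. By (2), a block fits at most one state.

### 2.2 Cumulating twice

In the *twice cumulated* version, a probe also returns $S'_k:=\sum_{t\le k}S_t$. This gives access to $\sum_{t\le k}t\,T(Y_t)=(k+1)S_k-S'_k$. A block $B=(t_0+1){:}(t_0+w_j)$ then fits $b$ only if, in addition,
$$\Bigl\|\sum_{t\in B}\frac{t-t_0}{w_j}\bigl(T(Y_t)-\theta_b\bigr)\Bigr\|\le\rho_j.$$
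The quantity $\mathcal E(q)$ always refers to the plain probes of Definition 2.1.

### 2.3 Complete algorithm

> **Algorithm 1 (bisect and smooth).** Process each block of level $0$ that meets $1{:}n$. To process a block $B$ of level $j$:
>
> 1. If $B$ is accepted with state $b$, output $b$ on $B$.
> 2. Otherwise, if $j<j_*$, process those halves of $B$ that meet $1{:}n$.
> 3. Otherwise, enlarge $B$ by $H$ positions on each side and intersect with $1{:}n$. Run the forward–backward recursions on this window with initial law $\pi$, and output the resulting PMAP states on $B\cap(1{:}n)$.

The path is returned as a list of intervals with their states.

### 2.4 Computational complexity

**Theorem 2.2.** *Under Assumption 1, both versions of Algorithm 1 use $O\bigl(n/W+s\log(1/p)\bigr)$ probes and operations in expectation.*

*Proof.* Let $Q_j$ count the blocks of level $j$ that meet $1{:}n$ and are not accepted. For such a block, the union of its $2h+1$ tested blocks leaves $1{:}n$, or contains a change of state, or contains a block with a noise sum exceeding $\rho_j$. By (3),
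$$\mathbb EQ_j\le C\bigl(1+s+4^{-j}n/w_j\bigr)\le C\bigl(s+2^{-j}n/W\bigr).$$
At most $\lceil n/W\rceil+2\sum_{j<j_*}Q_j$ blocks are tested, each at constant cost. Step 3 costs $O(LQ_{j_*})$ in total. The claim follows because $j_*\le\log_2(1/p)$ and $2^{j_*}\ge L$. ∎

## 3 Theoretical analysis

Assumption 1 is in force from now on. We first record the order of the Bayes risk. This is essentially known (Section 1.1), and Appendix A proves it in our setting.

**Lemma 3.1.** $R^*\asymp p$.

### 3.1 Hidden excursions

A decoder can be misled when the chain leaves a state and returns without visibly affecting the sum over a block. The next definition measures how much coincidence this takes.

**Definition 3.2.** An *excursion* from $b$ of length $J\ge2$ is a walk $\gamma=(i_0,\dots,i_J)$ in the transition graph with $i_0=i_J=b$. Let $F$ be the smallest face of the polytope $\operatorname{conv}\{\theta_{i_0},\dots,\theta_{i_J}\}$ that contains $\theta_b$. It may be the whole polytope. Let $\nu$ be the number of indices $u$ with $\theta_{i_u}\notin F$. The *order* of $\gamma$ is
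$$\kappa(\gamma):=\max(\dim F,1)+\nu.$$
Let $g_\kappa$ be the least length of an excursion of order at most $\kappa$, with $\min\emptyset=\infty$.

The vectors $\theta_{i_u}-\theta_b$ with $0<u<J$ and $\theta_{i_u}\in F$ span a space of dimension $\dim F$. Hence $\dim F+\nu\le J-1$ and $\kappa(\gamma)\le J$, so that
$$g_1\ge g_2\ge\dots\ge g_h=h.$$
An excursion has order one exactly when its means are collinear and $\theta_b$ lies strictly between two of them. Thus $g_1$ is the number described in Section 1.3. Define
$$\Psi(w):=\sum_{\kappa=1}^h(pw)^{g_\kappa}\,w^{-\kappa/2},$$
omitting terms with $g_\kappa=\infty$, as we also do in all similar sums.

To interpret $\Psi$, consider a block of length $w$, whose sum carries noise of size $\sqrt w$. It contains a given excursion with probability about $(pw)^J$. To stay hidden, each visit outside $F$ must last $O(\sqrt w)$ steps. The visits inside $F$ must satisfy $\dim F$ linear equations up to $O(\sqrt w)$. Each condition costs a factor $w^{-1/2}$. If $\dim F=0$, a further such factor appears, because only $O(\sqrt w)$ positions are then misclassified.

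### 3.2 Accuracy of the procedure

**Theorem 3.3.**

*(i) Algorithm 1 satisfies $R(\hat x)\le R^*+C\,\Psi(W)$.*

*(ii) Its twice cumulated version satisfies $R(\hat x)\le R^*+Cp^2W$.*

### 3.3 Optimality

The lower bound needs a regularity condition. Without one, a scalar statistic with rationally independent values on a finite alphabet would encode all letter counts in a single sum.

**Assumption 2.** One of the following holds.

(a) In each state, the sum of some number of independent copies of $T(Y)$ has a nonzero absolutely continuous component on $\mathbb R^d$.

(b) $T$ takes values in $\mathbb Z^d$, and the differences of the support points of $T(Y)$ generate $\mathbb Z^d$.

Replacing $T$ by an injective affine image changes neither $\mathcal E$ nor $\Psi$. It is therefore enough to verify the assumption for such an image.

**Theorem 3.4.** *Under Assumption 2, if $1\le q\le c/\bigl(p\log^2(1/p)\bigr)$, then $\mathcal E(q)\ge c\,\Psi\bigl(1/(pq)\bigr)$.*

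**Corollary 3.5.** *Under Assumption 2, if $C\log(1/p)\le q\le c/\bigl(p\log^2(1/p)\bigr)$, then*
$$\mathcal E(q)\ \asymp\ \sum_{\kappa=1}^h q^{-g_\kappa}(pq)^{\kappa/2}.$$
*The upper bound holds without Assumption 2 and is attained in expected time $O(qs)$.*

*Proof.* Choose $W\in[C'/(pq),\,2C'/(pq))$ of the form $2^{j_*}L$. For a large constant $C'$, Theorem 2.2 shows that the budget is respected. The range of $q$ ensures $L^2\le W\le c_0/p$. Now apply Theorems 3.3(i) and 3.4. ∎

**Corollary 3.6.** *Let $p\to0$, with arbitrary $n\ge1/p$.*

*(i) If $g_1=\infty$, then risk $\bigl(1+O(1/\log(1/p))\bigr)R^*$ is attainable in expected time $O(s\log(1/p))$.*

*(ii) Let $g_1<\infty$, let Assumption 2 hold, and put $q^*:=p^{-1/(2g_1-1)}$. Risk $O(R^*)$ is attainable with budget $q$ if and only if $\liminf q/q^*>0$. Risk $(1+o(1))R^*$ is attainable if and only if $q/q^*\to\infty$.*

*(iii) With twice cumulated sums, the conclusion of (i) holds for every value of $g_1$. For any pairwise distinct positive densities, a bounded scalar $T$ suffices.*

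*Proof.* In Corollary 3.5, each term with $\kappa\ge2$ is at most $p/q$. The term with $\kappa=1$, if present, equals $p\,(q/q^*)^{1/2-g_1}$. Parts (i) and (ii) follow from Lemma 3.1 and the monotonicity of $\mathcal E$.

For (iii), use Theorems 2.2 and 3.3(ii) with $W\asymp1/(p\log(1/p))$. For the last claim, take $T=\sum_{i<j}\alpha_{ij}1_{[f_i>f_j]}$. Each $\theta_i-\theta_j$ is a nonzero linear form in $\alpha$, so the means are distinct for generic $\alpha$. ∎

## 4 Examples

### 4.1 Gaussian levels

The simulations of Mösching, Li and Munk (2023) use $a_{ij}=1/(m-1)$ for $i\ne j$ and emission laws $\mathcal N(i,\sigma^2)$. Let $m\ge3$.

The log-likelihood ratios are affinely equivalent to $T(y)=y$. The walk $2\to1\to3\to2$ gives $g_1=3$. The full table of log-densities is affinely equivalent to $T(y)=(y,y^2)$. Its means $(i,i^2+\sigma^2)$ lie on a parabola, so $g_1=\infty$. Both statistics satisfy Assumption 2(a). In the range of Corollary 3.5,
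$$\frac{\mathcal E(q)}{R^*}\asymp\begin{cases}q^{-1}+p^{-1/2}q^{-5/2}&\text{with likelihood ratios only},\\ q^{-1}&\text{with the full table}.\end{cases}$$
This answers the question of the introduction. The sum of squares lowers the cost of Bayes-rate decoding from order $p^{-1/5}$ to $O(\log(1/p))$ per segment.

**Corollary 4.1.** *In this model, suppose that QATS evaluates at most $qs$ local likelihoods in expectation, where $q\ge1$. Then, however it is tuned, its risk is at least $c\sqrt p\,q^{-5/2}$.*

*Proof.* Every decision of QATS compares paths with at most three segments on a common interval. It can therefore be run from the table of $T(y)=y$, with at most four probes per evaluation. Apply Theorem 3.4 if $q\le p^{-1/5}$, and Lemma 3.1 otherwise. ∎

In particular, let $n$ be polynomial in $1/p$. If QATS runs in its intended time $O(s\log n)$, then its risk is at least $p^{1/2+o(1)}$, whereas $R^*\asymp p$.

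### 4.2 Other graphs and emissions

**Birth–death chains.** These describe, for instance, the number of open channels in a membrane patch. For $m\ge3$ Gaussian levels and $T(y)=y$, the walk $2\to1\to2\to3\to2$ gives $g_1=4$. The threshold is $p^{-1/7}$.

**Directed cycles.** For a cycle through $m\ge3$ Gaussian levels and $T(y)=y$, we have $g_1=m$. Thus all exponents $1/5,1/7,1/9,\dots$ occur. With $T(y)=(y,y^2)$, every mean is a vertex and every excursion has order at least $m$. Then $\mathcal E(q)\asymp(p/q)^{m/2}$.

**Binary observations.** Every statistic on $\{0,1\}$ is an affine function of $y$, which satisfies Assumption 2(b). For $m\ge3$, the polynomial barrier therefore holds for every choice of $T$, including the full table of log-densities. Cumulating twice removes it.

## 5 Discussion

Tables that are equivalent for inference can differ exponentially in decoding cost. For Gaussian data, the results recommend storing and using $\sum Y_t^2$ alongside $\sum Y_t$. For general data, they recommend cumulating a separating statistic twice.

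The results are asymptotic in $p$, with the emission laws fixed, and we have neither optimized constants nor run simulations. At $p=10^{-4}$, the threshold $p^{-1/5}$ is still smaller than $\log(1/p)$. Corollary 4.1 therefore does not conflict with the good empirical accuracy reported for QATS. Like PMAP, Algorithm 1 may output a forbidden transition. We have not determined $\mathcal E(q)$ outside the range of Corollary 3.5.

## Appendix A. Local decisions

Two elementary facts are used repeatedly. Given everything before an interval, a specified path on it with $J$ changes has probability at most $(Cp)^J$. An interval of length $w$ contains $J$ or more changes with probability at most $(Cpw)^J$.

Let $V_k:=(k-hL){:}(k+hL)$. Call $k$ *deep* if $V_k\subset1{:}n$ and $X$ is constant on $V_k$. If $V_k\subset1{:}n$, split $V_k\setminus\{k\}$ into $2h$ intervals of length $L$. Set $Z_k:=i$ if each such interval $B$ satisfies $\|S(B)/L-\theta_i\|\le\Delta/3$. In all other cases set $Z_k:=0$.

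**Lemma A.1.** *We have $\Pr(k\text{ deep},\,Z_k\ne X_k)\le Cp^h$ and $\Pr(Z_k\notin\{0,X_k\})\le C(pL)^h$.*

*Proof.* By (4), outside an event of probability $Cp^h$, all $2h$ intervals satisfy $\|\Xi(B)\|\le\Delta L/3$. This gives the first claim.

Suppose in addition that $Z_k=i\ne0$ and that $V_k$ contains fewer than $h$ changes. On each side of $k$, the chain is then constant on one of the intervals, and its value there must be $i$. Leaving $i$ and returning takes at least $h$ changes, so $X_k=i$. ∎

**Lemma A.2.** *Let $V\subset1{:}n$ be a fixed interval containing $\bigl((k-H){:}(k+H)\bigr)\cap(1{:}n)$. Let $\tilde x_k$ maximize $\Pr(X_k=\cdot\mid Y_V)$. Then*
$$\Pr(\tilde x_k\ne X_k)\le\Pr(x^*_k\ne X_k)+C(pL)^h.$$

*Proof.* Suppose first that $k\pm H\in1{:}n$. The points $t=k+u(2hL+1)$, $u\in1{:}h$, have disjoint windows $V_t\subset V$. Let $\tau^+$ be the first of these points with $Z_t\ne0$, and define $\tau^-$ symmetrically on the left. Let $G$ be the event that both exist and $X_{\tau^\pm}=Z_{\tau^\pm}$. A side with fewer than $h$ changes has a deep point among its candidates. So Lemma A.1 gives $\Pr(G^c)\le C(pL)^h$.

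Given $Y$, the quantities $\tau^\pm$ and $Z_{\tau^\pm}$ are constants determined by $Y_V$. Given the states at two fixed times, the process between them is independent of the observations outside. Hence
$$\Pr(X_k=i,\,G\mid Y)=\Pr(G\mid Y)\,\chi_i(Y_V)$$
for some functions $\chi_i$. Let $x'_k$ maximize $i\mapsto\chi_i(Y_V)$. Since $\tilde x_k$ is optimal among functions of $Y_V$,
$$\Pr(\tilde x_k=X_k)\ge\Pr(x'_k=X_k,\,G)\ge\Pr(x^*_k=X_k,\,G)\ge\Pr(x^*_k=X_k)-\Pr(G^c).$$
If $k+H>n$, then $V$ contains all observations to the right of $k$, and we omit $\tau^+$. The left boundary is treated alike. ∎

*Proof of Lemma 3.1.* For the lower bound, let $1<k<n$, reveal all states except $X_k$, and fix $i,j$ with $a_{ij}>0$. The triples $(i,i,j)$ and $(i,j,j)$ for $(X_{k-1},X_k,X_{k+1})$ each have probability at least $cp$, and only $Y_k$ distinguishes them. So the error probability at $k$ is at least $cp\int\min(f_i,f_j)\,d\mu$.

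For the upper bound we exhibit an estimator. Suppose $k\pm H\in1{:}n$, and put $i=Z_{\tau^-}$ and $j=Z_{\tau^+}$. Guess arbitrarily if these are undefined, and output $i$ if $i=j$. Otherwise, let $\hat t\in(k-H){:}(k+H)$ maximize
$$t\mapsto\sum_{u=k-H}^t\bigl\langle T(Y_u)-\tfrac12(\theta_i+\theta_j),\ \theta_i-\theta_j\bigr\rangle,$$
and output $i$ if $k\le\hat t$ and $j$ if not.

Outside an event of probability $C(pL)^2\le Cp$, the event $G$ holds and the window contains at most one change. An error then requires a change from $i$ to $j$ after some position $t$, with $|\hat t-t|\ge|k-t|$. The interval between $t$ and $\hat t$ must have a noise sum of norm at least $\Delta|\hat t-t|/2$. By (1) and a union bound, this has conditional probability at most $Ce^{-c|k-t|}$ given $X$. A change after $t$ has probability $p$, so summing over $t$ gives $Cp$.

At the remaining $2H$ positions, output the state whose mean is nearest to the average of $T$ over an interval of length $L$ containing $k$. This errs with probability at most $CpL$, and contributes at most $CpL^2/n\le Cp$ to the risk. ∎

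## Appendix B. Proofs for Section 3.2

Fix a state $b$ and a length $w\le c_0/p$. For an interval $U=(t_0+1){:}(t_0+|U|)$ with $|U|\le(2h+1)w$, define
$$N(U):=\#\{t\in U:X_t\ne b\},$$
$$D(U):=\sum_{t\in U}(\theta_{X_t}-\theta_b),\qquad D'(U):=\sum_{t\in U}\frac{t-t_0}{w}(\theta_{X_t}-\theta_b).$$
Let $\mathcal C(U)$ be the event that $X=b$ at both ends of $U$. We write $\mathbb E[N;E]$ for $\mathbb E[N1_E]$.

**Lemma B.1.** *For every $\rho\ge1$,*
$$\mathbb E\bigl[N(U);\ \mathcal C(U),\ \|D(U)\|\le\rho\bigr]\le Cw\sum_{\kappa=1}^h(pw)^{g_\kappa}(\rho/w)^\kappa.$$

*Proof.* A nonconstant path in $\mathcal C(U)$ is determined by an excursion $\gamma$ from $b$ and holding times $v_0,\dots,v_{J-1}\in1{:}|U|$. With $e_u:=\theta_{i_u}-\theta_b$, we have $D(U)=\sum_uv_ue_u$. Fix $\gamma$ and suppose $\|D(U)\|\le\rho$.

Since $F$ is a face, some linear functional vanishes on $F-\theta_b$ and is at least $1$ at each $e_u$ with $\theta_{i_u}\notin F$. The $\nu$ holding times outside $F$ therefore sum to at most $C\rho$. Mark these $\nu$ indices. Also mark $\dim F$ indices with $\theta_{i_u}\in F$ whose vectors $e_u$ are linearly independent.

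For every integer $0\le r\le\nu+\dim F$, the number of possible vectors $v$ is at most
$$(C\rho)^r(Cw)^{J-r}.\tag{5}$$
To see this, select $r$ marked indices. Choose the other $J-r$ holding times freely, and then choose the selected ones outside $F$. By linear independence, each remaining holding time is confined to an interval of length $C\rho$. All constants depend only on $b$ and on subsets of $\mathcal X$, so they are uniform in $\gamma$.

Put $\kappa:=\min(\kappa(\gamma),h)$, so that $J\ge g_\kappa$. If $\dim F\ge1$, use (5) with $r=\kappa$, and $N(U)\le Cw$. If $\dim F=0$, every visit to a state other than $b$ lies outside $F$. In that case use (5) with $r=\kappa-1$, and $N(U)\le C\rho$. Either way, $\gamma$ contributes at most $w(Cpw)^J(\rho/w)^\kappa$.

There are at most $m^J$ excursions of length $J$. For small $c_0$, the sum over $J\ge g_\kappa$ is bounded by a geometric series with ratio at most $1/2$, which proves the claim. ∎

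**Lemma B.2.** *For every $\rho\ge1$,*
$$\mathbb E\bigl[N(U);\ \mathcal C(U),\ \|D(U)\|\le\rho,\ \|D'(U)\|\le\rho\bigr]\le Cw(p\rho)^2.$$

*Proof.* After applying a linear functional that separates the means, we may assume $d=1$. Take $t_0=0$. Let the path follow $\gamma$, changing after the positions $t_1<\dots<t_J$, and put $\delta_u:=\theta_{i_{u-1}}-\theta_{i_u}\ne0$. Then $\theta_{X_t}-\theta_b=\sum_u\delta_u1_{[t\le t_u]}$, so
$$D(U)=\sum_u\delta_ut_u,\qquad wD'(U)=\sum_u\delta_u\frac{t_u(t_u+1)}2,\qquad N(U)\le t_J-t_1.$$
Fix $t_2,\dots,t_{J-1}$ and consider
$$\Phi(x,y):=\Bigl(\delta_1x+\delta_Jy,\ \ \delta_1\frac{x(x+1)}2+\delta_J\frac{y(y+1)}2\Bigr).$$
Its Jacobian determinant is $\delta_1\delta_J(y-x)$. It is injective on the half-plane $\{x<y\}$, because there its second coordinate is strictly monotone along each level line of the first.

To each possible pair $(t_1,t_J)$ attach the square $(t_1-1,t_1]\times[t_J,t_J+1)$. These squares are disjoint, and $y-x\ge t_J-t_1$ on each. Across a square, the two coordinates of $\Phi$ vary by at most $C$ and $Cw$. The constraints on $D$ and $D'$ therefore place all the images in one rectangle with sides $C\rho$ and $C\rho w$. The change of variables formula gives
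$$\sum_{(t_1,t_J)}(t_J-t_1)\le C\rho^2w.$$
Summing over the other change points and over $\gamma$ yields
$$\sum_{J\ge2}(Cp)^J(Cw)^{J-2}\rho^2w\le Cw(p\rho)^2.\qquad\blacksquare$$

**Lemma B.3.** *For a block $B$ of level $j$,*
$$\mathbb E[N(B);\ B\text{ is accepted with state }b]\le C(j+1)^{h/2}\,w_j\Psi(w_j).$$
*In the twice cumulated version, the left side is at most $C(j+1)p^2w_j^2$.*

*Proof.* Write $w=w_j$ and $\rho=\rho_j\ge\sqrt w$. Let $U$ be a union of at most $2h+1$ consecutive blocks. If they all fit $b$, then $\|D(U)+\Xi(U)\|\le(2h+1)\rho$. By (1), $\Pr(\|\Xi(U)\|\ge t\mid X)\le Ce^{-ct/\rho}$. Hence
$$\Pr(\text{all blocks of }U\text{ fit }b\mid X)\le Ce^{-c\|D(U)\|/\rho}\le C\sum_{M\ge1}e^{-cM}\,1_{[\|D(U)\|\le M\rho]}.\tag{6}$$

Call a block *misleading* if it fits $b$ although $X\not\equiv b$ on it. We claim that, given everything before it, a block is misleading with probability at most $Cp\rho$.

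A constant path with a state other than $b$ fits $b$ with probability at most $Cp^h$, by (2) and (4). For paths with $J\ge1$ changes, fix the states and all change points but the first. Moving the first by one step shifts $D$ by a fixed vector of norm at least $\Delta$. So at most $CM\rho$ of its positions give $\|D\|\le M\rho$. By (6), these paths contribute at most
$$C\sum_{M\ge1}e^{-cM}\sum_{J\ge1}(Cp)^Jw^{J-1}M\rho\le Cp\rho,$$
which proves the claim.

Now suppose that $B$ is accepted with state $b$. There are two cases.

*All $h$ neighbours on one side are misleading.* By the claim, this has probability at most $C(p\rho)^h$. It contributes at most $Cw(pw)^h(\rho/w)^h$.

*On each side, $X\equiv b$ on some neighbour.* Then for one of $h^2$ fixed unions $U\supset B$, the event $\mathcal C(U)$ holds and all blocks of $U$ fit $b$. By (6) and Lemma B.1, this contributes at most
$$C\sum_{M\ge1}e^{-cM}\,w\sum_{\kappa=1}^h(pw)^{g_\kappa}(M\rho/w)^\kappa\le Cw\sum_{\kappa=1}^h(pw)^{g_\kappa}(\rho/w)^\kappa.$$

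Since $g_h=h$ and $\rho/w=K\sqrt{(j+1)/w}$, the first assertion follows.

In the twice cumulated version, fitting is more restrictive, so the bound on misleading blocks remains valid. The sum $\sum_{t\in U}\frac{t-t_0}{w}(T(Y_t)-\theta_b)$ is a linear combination, with bounded coefficients, of the tested block statistics. Its norm is thus at most $C\rho$ if all blocks of $U$ fit $b$. By the weighted form of (1), inequality (6) now holds with $\max(\|D(U)\|,\|D'(U)\|)$ in place of $\|D(U)\|$. Using Lemma B.2 instead of Lemma B.1, both cases contribute at most $Cw(p\rho)^2$. ∎

*Proof of Theorem 3.3.* For every $k$, let $\tilde x_k$ be the state that step 3 would output on the block of level $j_*$ containing $k$. An error at $k$ occurs only in an accepted block or when $\tilde x_k\ne X_k$. At most $n/w_j$ blocks of level $j$ lie in $1{:}n$. So Lemmas A.2 and B.3 give
$$R(\hat x)\le R^*+C(pL)^h+C\sum_{j=0}^{j_*}(j+1)^{h/2}\Psi(w_j).$$
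Every exponent of $w$ in $\Psi$ satisfies $g_\kappa-\kappa/2\ge h/2\ge1$. Hence $\Psi(w_j)\le2^{-j}\Psi(W)$. Also $(pL)^h\le(p\sqrt W)^h\le\Psi(W)$. This proves (i).

For (ii), the sum is replaced by $\sum_j(j+1)p^2w_j\le Cp^2W$, and $(pL)^h\le(pL)^2\le p^2W$. ∎

## Appendix C. Proofs for Section 3.3

The first lemma shows that errors at deep positions count as excess risk.

**Lemma C.1.** *Every decoder satisfies*
$$R(\hat x)-R^*\ge\frac1n\sum_{k=1}^n\Pr(k\text{ deep},\ \hat x_k\ne X_k)-C(pL)^h.$$

*Proof.* Replace $\hat x_k$ by $Z_k$ whenever $Z_k\ne0$. The resulting estimator has risk at least $R^*$. The replacement lowers the error probability at $k$ by at least
$$\Pr(Z_k=X_k\ne\hat x_k)-\Pr(Z_k\notin\{0,X_k\}).$$
Now apply Lemma A.1. ∎

We use two classical results on the sum $\zeta$ of $u$ independent copies of $T(Y)$ in state $b$. Let $\varphi$ be the centred Gaussian density with the covariance of $T(Y)$, which is nonsingular under Assumption 2.

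- In case (a), the law of $(\zeta-u\theta_b)/\sqrt u$ converges in total variation to the law with density $\varphi$. This is Prokhorov's theorem; see Bally and Caramellino (2016, Theorem 2.2).
- In case (b), $u^{d/2}\Pr(\zeta=y)-\varphi\bigl((y-u\theta_b)/\sqrt u\bigr)\to0$ uniformly in $y\in\mathbb Z^d$. This is the lattice local limit theorem; see Bhattacharya and Ranga Rao (1976, Section 22).

Total variation distance is normalized to lie in $[0,1]$.

**Lemma C.2.** *For every $M$ there is $\eta>0$ such that the following holds for all large $w$. Let $x\in\mathcal X^w$ begin with $\lceil w/8\rceil$ entries equal to $b$, and let $\|\sum_t(\theta_{x_t}-\theta_b)\|\le M\sqrt w$. Then the laws of $S_w$ under the path $x$ and under the constant path $b$ are at total variation distance at most $1-\eta$.*

*Proof.* Put $u=\lceil w/8\rceil$. The two laws are those of $\zeta+\zeta_1$ and $\zeta+\zeta_2$, where $\zeta$ is as above and $\zeta,\zeta_1,\zeta_2$ are independent. Since $\mathbb E\|\zeta_1-\zeta_2\|^2\le(M^2+C)w$, there is an $M'$ such that $\|\zeta_1-\zeta_2\|\le M'\sqrt u$ with probability at least $1/2$.

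By convexity of total variation, it suffices to bound the distance between $\zeta$ and $\zeta+z$ away from one, uniformly over $\|z\|\le M'\sqrt u$. In case (b) only $z\in\mathbb Z^d$ is needed.

In case (a), Prokhorov's theorem reduces this to a bounded shift of a fixed Gaussian law. In case (b), both $\Pr(\zeta=y)$ and $\Pr(\zeta+z=y)$ are at least $cu^{-d/2}$ at every lattice point $y$ within $\sqrt u$ of $u\theta_b$. There are at least $cu^{d/2}$ such points. ∎

**Lemma C.3.** *Fix an excursion $\gamma$ from $b$ of length $J$. For all large $w$, there are a set $\mathcal P\subset\mathcal X^w$ and a number $\ell\ge\sqrt w$ with*
$$\ell\,|\mathcal P|\ge c\,w^{J+1-\kappa(\gamma)/2}.$$
*Every $x\in\mathcal P$ follows $\gamma$, satisfies the hypotheses of Lemma C.2 with a constant $M$, and has a segment of length at least $\ell$ in a state other than $b$.*

*Proof.* Let $e_u=\theta_{i_u}-\theta_b$, and let $I$ be the set of $u\in1{:}(J-1)$ with $\theta_{i_u}\in F$. The point $\theta_b$ lies in the relative interior of $F$. It is therefore a convex combination, with positive weights, of all visited means in $F$. Splitting weights among repeated visits and rescaling, we obtain $\alpha_u>0$ for $u\in I$ with
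$$\sum_{u\in I}\alpha_ue_u=0,\qquad\sum_{u\in I}\alpha_u\le\tfrac14.$$
Choose $I_0\subset I$ of size $\dim F$ such that $(e_u)_{u\in I_0}$ is a basis of the span of $F-\theta_b$. For a small constant $\beta>0$, choose integer holding times as follows:

- $v_0\in[w/8,\,w/4]$;
- $v_u\in[\sqrt w,\,2\sqrt w]$ for the $\nu$ indices outside $F$;
- $v_u\in[\alpha_uw,\,(\alpha_u+\beta)w]$ for $u\in I\setminus I_0$.

The equation $\sum_{u\in I}v_ue_u=0$ then has a unique real solution $(v_u)_{u\in I_0}$, and it lies within $C\beta w$ of $(\alpha_uw)_{u\in I_0}$. Choose each $v_u$, $u\in I_0$, to be any integer within $\sqrt w$ of this solution.

For small $\beta$ and large $w$, every $u\in I$ has $v_u\in[\alpha_uw/2,\,2\alpha_uw]$. The holding times thus sum to less than $w$, and a final segment in state $b$ completes the path. Moreover $\|\sum_uv_ue_u\|\le C\sqrt w$. The number of choices is at least $c\,w^{J-(\nu+\dim F)/2}$.

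If $\dim F\ge1$, an index in $I_0$ provides a suitable segment with $\ell=cw$. If $\dim F=0$, the index $u=1$ provides one with $\ell=\sqrt w$. In both cases the stated bound follows from the definition of $\kappa(\gamma)$. ∎

*Proof of Theorem 3.4.* For each $\kappa\le h$ with $g_\kappa<\infty$, fix an excursion of length $g_\kappa$ and order at most $\kappa$. Let $\eta$ be a constant from Lemma C.2 that works for all the corresponding sets $\mathcal P$.

Put $w:=\lfloor\varepsilon/(pq)\rfloor$, where $\varepsilon\le\eta\min_i\pi_i/16$ is a constant. As $q\ge1$, we may take $\varepsilon$ so small that $\Pr(X\equiv b\text{ on }B)\ge\pi_b/2$ for every $b$ and every interval $B$ of length $w$. By decreasing $c$ in the hypothesis on $q$, we can ensure $\sqrt w\ge C_1L$ for any prescribed constant $C_1\ge4h$.

Fix a decoder with budget $q$ and one of the chosen excursions $\gamma$, with root $b$ and length $J$. Take $\lfloor n/w\rfloor\ge n/(2w)$ disjoint intervals of length $w$ in $1{:}n$. Their probabilities of being probed sum to at most $qnp\le\varepsilon n/w$. So at least $n/(4w)$ of them are probed with probability at most $\eta\pi_b/4$. Let $B$ be one of these.

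Write $P_b$ for the law conditional on $X\equiv b$ on $B$. For $x\in\mathcal P$, write $P_x$ for the law conditional on $X_B=x$. Then $P_b(B\text{ is probed})\le\eta/2$.

Probes outside $B$ depend only on $S(B)$ and on the observations outside $B$. The event
$$E_k:=\{B\text{ is not probed and }\hat x_k=b\}$$
is therefore determined by these and by the decoder's random seed. Under both $P_b$ and $P_x$, the seed, the outside observations and $S(B)$ are independent. The first two have the same law under both measures, because $x$ begins and ends with $b$. Lemma C.2 thus gives
$$P_x(E_k)\ge P_b(E_k)-(1-\eta)\ge\frac\eta2-P_b(\hat x_k\ne b).$$
If $x_k\ne b$, it follows that
$$P_x(\hat x_k\ne X_k)+P_b(\hat x_k\ne X_k)\ge\eta/2.\tag{7}$$

Since $\ell\ge4hL$, the segment from Lemma C.3 contains at least $\ell/2$ positions that are deep under both measures. Let $N_B$ count the misclassified deep positions in $B$. Summing (7) gives
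$$\mathbb E_xN_B+\mathbb E_bN_B\ge\eta\ell/4\qquad\text{for every }x\in\mathcal P.$$
Multiply by $\Pr(X_B=x)\ge cp^J$ and sum over $x\in\mathcal P$. The left side becomes at most $\mathbb EN_B+\mathbb E_bN_B\le(1+2/\pi_b)\,\mathbb EN_B$. Therefore
$$\mathbb EN_B\ge c\,p^J\ell\,|\mathcal P|\ge c\,w\,(pw)^Jw^{-\kappa(\gamma)/2}.$$

Sum over the intervals $B$, of which there are at least $n/(4w)$, and take the best of the chosen excursions. Lemma C.1 yields
$$R(\hat x)-R^*\ge c\,\Psi(w)-C(pL)^h,$$
with constants that do not depend on $C_1$. Finally,
$$(pL)^h\le C_1^{-h}(p\sqrt w)^h\le C_1^{-h}\Psi(w),$$
so the last term is absorbed for large $C_1$. Since $\Psi(w)\asymp\Psi(1/(pq))$, the theorem follows. ∎
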